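\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{d}_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp Tail Asymptotics for Vector Self-Normalized\\ Martingales after Burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the vector Bernstein inequality of \citet{ziemann} can be improved in its unregularized form, where the final Gram matrix $V_\tau$ is required to dominate a fixed matrix $V$. Let $d\ge2$, let the noise be bounded with conditional variance at most one, and fix a budget $\gamma$ for $\log(\det V_\tau/\det V)$. The sample size is unrestricted. In the limit of long burn-in, the worst-case tail of the squared self-normalized norm at level $q\ge d$ is $e^{\gamma/2}$ times the $\chi^2_d$ Chernoff bound, capped at one, up to a factor $O(q^4)$ uniformly in $d$. When $\gamma/(d^2\log d)\to\infty$ we determine it up to a factor $1+o(1)$. For fixed $d$ and failure probability $\delta$, the optimal squared radius as $\gamma\to\infty$ is
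\[
\gamma+d\log(\gamma/2)-2\log\big((d/2)!\big)+2\log(1/\delta)+o(1),
\]
and a uniform prior on an ellipsoid attains it. If the bound on the noise is a constant larger than $\sqrt3$, this expansion holds precisely when the burn-in grows faster than $\gamma$.
\end{abstract}

\section{Self-Normalized Bounds after Burn-in}

Guarantees for ordinary least squares with dependent data are often proved in two steps. One shows that the final Gram matrix dominates a deterministic matrix, and then bounds a self-normalized martingale on that event. The Bernstein inequality of \citet{ziemann} is designed for the second step. It contains the true noise variance and a log-determinant, but also a data-dependent factor. In this note we find the worst-case tail in the second step and show that this factor cannot simply be deleted.

Let $X_k\in\R^d$ be predictable and let $W_k\in\R$ be martingale differences for a filtration $\mathcal F_{0:\infty}$. Put
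\begin{equation}
S_t\triangleq\sum_{k=1}^tW_kX_k,\qquad V_t\triangleq\sum_{k=1}^tX_kX_k^\T ,\qquad \|x\|_A^2\triangleq x^\T Ax .
\end{equation}
Suppose that $\E[W_k^2|\mathcal F_{k-1}]\le\sigma^2$, $|W_k|\le B\sigma$ with $B\ge1$, and $X_kX_k^\T\preceq B_X^2$. At a finite stopping time $\tau$, the \emph{burn-in} requirement is $V_\tau\succeq V$, where $V$ is a deterministic positive definite matrix with $V\succeq b^{-2}B^2B_X^2$. Thus $b^{-2}$ measures the length of the burn-in. Replacing $X_k$ by $V^{-1/2}X_k$ and $W_k$ by $W_k/\sigma$, we assume from now on that $V=I$ and
\begin{equation}\label{eq:class}
\E[W_k^2|\mathcal F_{k-1}]\le1,\qquad |W_k|\le B,\qquad B\|X_k\|\le b .
\end{equation}

Fix $\delta,\e,\nu\in(0,1)$, set $K=e(1+\nu)^2$, and let $b$ be small enough. The unregularized case of \citet[Theorem 1]{ziemann} states that, with probability at least $1-\delta$, $V_\tau\succeq I$ implies
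\begin{equation}\label{eq:ziemann}
\|S_\tau\|^2_{V_\tau^{-1}}\le\frac{(1+\alpha)^2}{1+2\alpha}\cdot\frac{\log\det V_\tau+d\log K+2\log(1/\delta)}{1-\e},
\qquad
\alpha=\Big(\frac{\|V_\tau^{-1}S_\tau\|}{\nu\sqrt{d+2}}-1\Big)\vee0 .
\end{equation}
Its proof replaces the Gaussian prior of \citet{pena} and \citet{abbasi} by a uniform prior on an ellipsoid. Uniform priors are also used by \citet{lee} and \citet{chugg}. Dimension-free Bernstein bounds for the regularized norm have since been obtained by \citet{akhavan}, \citet{metelli} and \citet{janz}.

On the side of lower bounds, a logarithmic cost of adaptivity goes back to \citet{laiwei}. \citet{khamaru}, \citet{lattimore} and \citet{whitehouse} identify its order in several settings. \citet[Theorem 7]{chen} choose each covariate orthogonal to the current estimate, which removes the cross term from the increment of the self-normalized norm. With small steps this gives the log-determinant with coefficient one, as we recall in Section~\ref{sec:warmup}. For continuous martingales, \citet[Corollary 4.3]{pena} compute the probability of ever crossing the regularized boundary, without constraining the Gram matrix at the crossing. These results do not determine the tail under a burn-in requirement beyond its leading term, nor the leading constant when the log-determinant is comparable to $d$.

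Our lower bounds use covariates that keep a mixture martingale constant. The main difficulty is to reach $V_\tau\succeq I$ with such covariates while wasting almost none of the determinant. The results are stated next and proved in Section~\ref{sec:designs}. Section~\ref{sec:aux} contains the supporting lemmas.

\subsection{The Results}

For $q,\gamma\ge0$ and $b>0$, define
\begin{equation}\label{eq:p}
p_b(q,\gamma)\triangleq\sup\ \PP\Big(V_\tau\succeq I,\ \ \log\det V_\tau\le\gamma,\ \ \|S_\tau\|^2_{V_\tau^{-1}}\ge q\Big).
\end{equation}
The supremum runs over all processes satisfying \eqref{eq:class} and all finite stopping times. We suppress its dependence on $d$ and $B$. The limit of long burn-in is $p_0\triangleq\inf_{b>0}p_b$. For $b\ge0$, the optimal squared radius is $q_b^\star(\gamma,\delta)\triangleq\inf\{q:p_b(q,\gamma)\le\delta\}$.

Let $\psi_d(q)\triangleq q-d-d\log(q/d)$, so that $e^{-\psi_d(q)/2}$ is the Chernoff bound for $\chi^2_d$ at $q\ge d$. With factorials defined by the gamma function, put
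\begin{equation}
F(q,\gamma)\triangleq e^{(\gamma-\psi_d(q))/2}=e^{(\gamma-q)/2}\Big(\frac{eq}{d}\Big)^{d/2},
\qquad
G(q,\gamma)\triangleq e^{(\gamma-q)/2}\,\frac{(q/2)^{d/2}}{(d/2)!}.
\end{equation}
Then $G=c_dF$, where $c_d\triangleq(d/2e)^{d/2}/(d/2)!$. By Stirling's formula, $e^{-1/(6d)}\le c_d\sqrt{\pi d}\le1$.

\begin{theorem}\label{thm:all}
For all $d\ge2$, $B\ge1$, $\gamma\ge0$ and $q\ge d$,
\[
1\wedge\big(e^{-9}q^{-4}F(q,\gamma)\big)\ \le\ p_0(q,\gamma)\ \le\ F(q,\gamma).
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Along any sequence of parameters with $d\ge2$, $B\ge1$, $b\ge0$, $q\ge d$,
\[
\frac{\gamma}{d^2\log d}\to\infty\qquad\text{and}\qquad b\sqrt q\,\Big(d+\log_+\frac1{G(q,\gamma)}\Big)\to0,
\]
we have $p_b(q,\gamma)=(1+o(1))\,\big(1\wedge G(q,\gamma)\big)$.
\end{theorem}

The lower bounds in both theorems hold for i.i.d.\ noise of any prescribed law on $[-B,B]$ with mean zero and variance one, for instance random signs.

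\begin{theorem}\label{thm:radius}
Fix $d\ge2$, $B\ge1$ and $\delta\in(0,1)$. Let $\gamma\to\infty$ and $b=b(\gamma)\ge0$. If $b^2\gamma\to0$, then
\begin{equation}\label{eq:radius}
q_b^\star(\gamma,\delta)=\gamma+d\log(\gamma/2)-2\log\big((d/2)!\big)+2\log(1/\delta)+o(1).
\end{equation}
If $B^2>3$, then $b^2\gamma\to0$ is also necessary for \eqref{eq:radius}.
\end{theorem}

\begin{corollary}\label{cor:alpha}
Fix $\delta\in(0,1)$, $K\ge1$ and $b>0$, and let the noise consist of independent random signs. Let $\mathcal B$ be the event that $V_\tau\succeq I$ and that \eqref{eq:ziemann} fails when $\alpha$ is replaced by $0$.
\begin{enumerate}[label=(\roman*)]
\item If $K\e\ge1$, then $\PP(\mathcal B)\le\delta$ for every design.
\item If $K\e<1$, then $\sup\PP(\mathcal B)=1$ for all sufficiently large $d$.
\item For every fixed $d\ge2$, $\sup\PP(\mathcal B)\to1$ as $\e\to0$.
\end{enumerate}
\end{corollary}

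\paragraph{Remarks on the results:}
\begin{enumerate}[leftmargin=1.5em]
\item The upper bound in Theorem~\ref{thm:all} and part (i) of the corollary follow from known inequalities by tuning the regularizer. What is new is that this simple reduction is nearly lossless in every dimension $d\ge2$. For fixed $\delta$ and $d\to\infty$, Theorem~\ref{thm:all} gives $q_0^\star=d+(1+o(1))\sqrt{2d\gamma}$ when $\log d\ll\gamma\ll d$. When $\gamma/d\to c\in(0,\infty)$, it gives $q_0^\star/d\to x$, where $x>1$ solves $x-1-\log x=c$.

\item The upper bound in Theorem~\ref{thm:exact} uses a uniform prior on a ball, which is an ellipsoid in the original coordinates. The best radius obtained from $F$ exceeds \eqref{eq:radius} by $2\log(1/c_d)+o(1)$. So the ellipsoidal prior, which \citet{ziemann} chose for its compact support, is asymptotically optimal once its squared radius is taken close to $q$.

\item The term $d\log\gamma$ arises because the burn-in is checked only at time $\tau$. Suppose instead that the noise is standard Gaussian and that a deterministic initial block has Gram matrix $I$. Ville's inequality for the flat mixture \citep[cf.][]{robbins}, applied after that block, gives the radius $\gamma+O_{d,\delta}(1)$.

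\item The lower bounds apply to any radius that is a nondecreasing function of $\log\det V_\tau$. The upper bounds in the three theorems are for a budget $\gamma$ fixed in advance. Our designs use many small covariates, and we do not optimize their number. The necessity in Theorem~\ref{thm:radius} concerns additive $o(1)$ accuracy only.
\end{enumerate}

\section{Designs that Conserve a Mixture}\label{sec:designs}

In all constructions the noise is i.i.d.\ and bounded, with mean zero and variance one. Covariates are chosen in rounds, and $(s,v)$ denotes the current value of $(S_t,V_t)$. To \emph{play} a matrix $A\succeq0$ is to use the columns of $A^{1/2}$ as the next $d$ covariates. This moves the state to $(s+A^{1/2}\xi,\,v+A)$, where $\xi$ holds the next $d$ noise variables.

We call the round an \emph{$h$-round} if $\tr A\le h^2$. Its covariates then have norm at most $h$. Unless stated otherwise, a larger matrix is played as several equal $h$-rounds. Since \eqref{eq:class} holds for $h\le b/B$, a limiting success probability as $h\to0$ is a lower bound on $p_0$. Every choice of direction below can be made measurably by Gram--Schmidt.

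For a function $f(s,v)$, let $\mathcal L_Af\triangleq\frac12\tr(A\nabla_s^2f)+\frac{\mathrm d}{\mathrm dt}f(s,v+tA)|_{t=0}$.

\begin{lemma}[Conservation]\label{lem:cons}
Let $\mathcal K$ be a compact convex set of symmetric matrices, and let $f$ be smooth near $\R^d\times\mathcal K$. For each $h$, consider a sequence of $h$-rounds that begins at a stopping time, keeps $v\in\mathcal K$, and satisfies
\[
A\nabla_sf=0\qquad\text{and}\qquad\mathcal L_Af=0
\]
at the start of every round. Then the largest deviation of $f$ from its initial value along the sequence tends to zero in probability as $h\to0$.
\end{lemma}

For $z\ge0$ with $v+zI\succ0$, write $\Sigma=(v+zI)^{-1}$ and $m=\Sigma s$. Differentiation gives
\begin{equation}\label{eq:f12}
\begin{aligned}
f_1&\triangleq\langle s,m\rangle+\log\det\Sigma, &\qquad \nabla_sf_1&=2m, &\qquad \mathcal L_Af_1&=-m^\T Am,\\
f_2&\triangleq\|m\|^2+\tr\Sigma, & \nabla_sf_2&=2\Sigma m, & \mathcal L_Af_2&=-2m^\T A\Sigma m .
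\end{aligned}
\end{equation}
Hence $f_1$ is conserved when $Am=0$, and $f_2$ is conserved when $A\Sigma m=0$. For the prior $\mathsf N(0,z^{-1}I)$, the first determines the mixture martingale and the second is the posterior second moment.

\subsection{Warm-up: Gaussian Priors and a Planar Design}\label{sec:warmup}

If $v\succeq I$ and $z>0$, then $v+zI\preceq(1+z)v$. Therefore
\begin{equation}\label{eq:ridge}
\|s\|^2_{v^{-1}}\le(1+z)\|s\|^2_{(v+zI)^{-1}},\qquad \log\det(I+v/z)\le\log\det v+d\log(1+1/z).
\end{equation}
We combine this with a rescaled form of \citet[Corollary 3.3]{janz}. Let $S$ be a martingale started at zero, with increments of norm at most $b$ and predictable covariance $\langle S\rangle$. For $z>0$ and $u\ge0$, with probability at least $1-e^{-u}$ and for all $t$,
\[
\|S_t\|_{(\langle S\rangle_t+zI)^{-1}}\le\sqrt{2\ell_t}+\frac{b\,\ell_t}{3\sqrt z},\qquad \ell_t=u+\tfrac12\log\det(I+\langle S\rangle_t/z).
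\]
Under \eqref{eq:class} we have $\langle S\rangle_t\preceq V_t$. Suppose that $q>d$ and $F(q,\gamma)\le1$, and take $z=d/(q-d)$ and $2u=\psi_d(q)-\gamma$. If $V_\tau\succeq I$ and $\log\det V_\tau\le\gamma$, then $2\ell_\tau\le q-d$ by \eqref{eq:ridge}. It follows that
\begin{equation}
p_b(q',\gamma)\le F(q,\gamma)\qquad\text{whenever}\qquad q'>q\Big(1+\frac{b(q-d)}{6\sqrt d}\Big)^2 .
\end{equation}
This is trivially true if $F(q,\gamma)>1$. Letting $b\to0$ and then $q\uparrow q'$ proves the upper bound in Theorem~\ref{thm:all}. The level $d$ needs no argument, since $F(d,\gamma)\ge1$.

Next we give a small-step version of the design of \citet{chen}. Work in $\R^2$ and fix $L\ge1$ and $\gamma_1\ge0$. First play $LI$. By the central limit theorem, $\|s\|^2_{v^{-1}}$ then converges in law to $\chi_2^2$ as $h\to0$. Now repeatedly play $t\,yy^\T$, where $y$ is a unit vector orthogonal to $v^{-1}s$ and $t\le h^2$ is the largest value that keeps $\det v\le L^2e^{\gamma_1}$. Throughout, $LI\preceq v\preceq Le^{\gamma_1}I$, so the determinant bound is reached after boundedly many rounds. Lemma~\ref{lem:cons}, applied to $f_1$ with $z=0$, shows that the final state satisfies
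\begin{equation}\label{eq:plane}
v\succeq LI,\qquad\det v=L^2e^{\gamma_1},\qquad \lim_{h\to0}\PP\big(\|s\|^2_{v^{-1}}\ge g\big)=1\wedge e^{(\gamma_1-g)/2}\quad\text{for all }g .
\end{equation}

\subsection{Bounds in Every Dimension: Proof of Theorem~\ref{thm:all}}

It remains to prove the lower bound. Two cases are immediate.

If $d\le4$, use \eqref{eq:plane} with $L=1$ and $\gamma_1=\gamma$ on two coordinates, and play the identity on the others. This gives $p_0\ge1\wedge e^{(\gamma-q)/2}$, which suffices because $(eq/d)^{d/2}\le q^2$.

If $d\ge5$ and $\gamma<7\log d+8$, play $I$. Then
\[
p_0\ge\PP(\chi_d^2\ge q)\ge\frac{(q/2)^{d/2-1}e^{-q/2}}{(d/2-1)!}=\frac dq\,c_d\,e^{-\gamma/2}F\ge\frac{F}{2e^4d^3q}\ge e^{-9}q^{-4}F .
\]

Now let $d\ge5$ and $\gamma_1\triangleq\gamma-7\log d-8\ge0$. Define $r>0$ by $r(d+r)=q(r+5)$, and set
\[
z\triangleq d/r,\qquad L\triangleq2d(1+z),\qquad g\triangleq r-(d-4)\log(1+r/d)+1>0 .
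\]
From $r^2=(q-d)r+5q$ we get $r\ge\sqrt{5q}\ge5$. Hence $5z\le d$, $L\le2d^{3/2}$ and $d+r=q+5q/r\le2q$. By convexity, $\psi_d(d+r)-\psi_d(q)\le\frac r{d+r}\cdot\frac{5q}r\le5$. Consequently
\begin{equation}\label{eq:g}
g=\psi_d(d+r)+4\log(1+r/d)+1\le\psi_d(q)+4\log(2q/d)+6 .
\end{equation}
Split $\R^d=\R^2\oplus\R^{d-2}$. On the first block run the planar design \eqref{eq:plane}, and call its final state $(s_1,v_1)$.

\paragraph{Filling the second block.}
Let $(s_2,v_2)$ be the state of the second block, with $\Sigma=(v_2+zI)^{-1}$ and $m=\Sigma s_2$. While $\rank(I-v_2)\ge3$, choose a unit vector $y$ in the range of $I-v_2$ that is orthogonal to both $m$ and $\Sigma m$. Play $t\,yy^\T$, where $t\le h^2$ is the largest value that keeps $v_2\preceq I$. A similar rank reduction under orthogonality constraints appears in the stochastic localization argument of \citet{ekz}.

Each round raises $\tr v_2$ by $h^2$ or lowers the rank of $I-v_2$, so the procedure terminates. At the end, all eigenvalues of $v_2$ lie in $[0,1]$ and at least $d-4$ of them equal $1$. Lemma~\ref{lem:cons} and \eqref{eq:f12} give
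\[
\langle s_2,m\rangle=\log\det(I+v_2/z)+o_{\PP}(1),\qquad\|m\|^2=\tr(z^{-1}I-\Sigma)+o_{\PP}(1).
\]
Thus, with probability tending to one,
\begin{equation}\label{eq:filled}
g'\triangleq r-\langle s_2,m\rangle\in[0,g],\qquad N\triangleq z(1+z)\|m\|^2\in\big[d-\tfrac92,\ d-\tfrac32\big].
\end{equation}

\paragraph{A test vector.}
Suppose that \eqref{eq:filled} holds and that $Q_1\triangleq\|s_1\|^2_{v_1^{-1}}\ge g$. Otherwise stop. Let $(s,v)$ be the full state, and put
\[
x_1\triangleq\sqrt{g'/Q_1}\;v_1^{-1}s_1,\qquad x\triangleq x_1\oplus m .
\]
Then $\langle s_1,x_1\rangle\ge g'$ and $\|x_1\|_{v_1}^2=g'\le r$. In particular $\|x_1\|^2\le r/L=1/(2z(1+z))$. Since $\|m\|_{v_2}^2=\langle s_2,m\rangle-z\|m\|^2$, we obtain
\[
\langle s,x\rangle\ge r,\qquad\|x\|_v^2=r-z\|m\|^2=\frac{d+(d-N)z}{z(1+z)},\qquad\frac{d-9/2}{z(1+z)}\le\|x\|^2\le\frac{d-1}{z(1+z)} .
\]
These relations imply
\begin{equation}\label{eq:test}
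\frac{\langle s,x\rangle^2}{\|x\|_v^2}\ge\frac{r^2z(1+z)}{d+5z}=\frac{r(d+r)}{r+5}=q,
\qquad
\frac d{d-1}\le\frac{\|x\|_v^2}{\|x\|^2}\le\frac{2d}{d-9/2}\le20 .
\end{equation}

\paragraph{Completing the burn-in.}
We have $\rank(v-I)\le4$. By Lemma~\ref{lem:repair} there is $A\succeq0$ with $Ax=0$, $v+A\succeq I$ and
\[
\det(v+A)\le320(d+1)^4L^2e^{\gamma_1}\le e^8d^7e^{\gamma_1}=e^\gamma .
\]
Play $A$ and stop. The new covariates are orthogonal to $x$, so they change neither $\langle s,x\rangle$ nor $\|x\|_v$. By Cauchy--Schwarz and \eqref{eq:test}, $\|S_\tau\|^2_{V_\tau^{-1}}\ge q$. Hence $p_0\ge1\wedge e^{(\gamma_1-g)/2}$ by \eqref{eq:plane}. Finally, \eqref{eq:g} gives
\[
e^{(\gamma_1-g)/2}\ge\frac{F}{4e^7d^{3/2}q^2}\ge e^{-9}q^{-4}F. \tag*{$\blacksquare$}
\]

\subsection{Optimality of the Ellipsoidal Prior: Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

Let $\pi_R$ be uniform on the centered ball of radius $R$, and define
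\[
M_R(s,v)\triangleq\int e^{\langle\theta,s\rangle-\|\theta\|_v^2/2}\,\mathrm d\pi_R(\theta),\qquad\omega_R\triangleq\frac{(R^2/2)^{d/2}}{(d/2)!}.
\]
The ball has volume $(2\pi)^{d/2}\omega_R$. For $v\succ0$, completing the square gives
\begin{equation}\label{eq:mix}
M_R(s,v)=\frac{\exp(\|s\|^2_{v^{-1}}/2)}{\omega_R\sqrt{\det v}}\ \PP\big(\|v^{-1}s+v^{-1/2}\mathsf g\|\le R\big),\qquad\mathsf g\sim\mathsf N(0,I).
\end{equation}
The \emph{posterior} $\rho$ is the probability measure proportional to $e^{\langle\theta,s\rangle-\|\theta\|_v^2/2}\mathrm d\pi_R(\theta)$. By \citet{bl}, a density proportional to $e^{-\|\theta\|_v^2/2}$ times a log-concave function has covariance at most $v^{-1}$. Passing to a limit when $v$ is singular, we have for all $v\succeq0$
\begin{equation}\label{eq:bl}
\Cov(\rho)^{-1}\succeq v,\qquad\tr\Cov(\rho)\le R^2 .
\end{equation}

Note that $G=e^{(\gamma-q)/2}\omega_{\sqrt q}$, and that $\omega_R\ge1$ when $R^2\ge d$. If $G>1$, the upper bound is trivial, and for the lower bound we may increase $q$ until $G=1$. We therefore assume $G\le1$. This forces $q\ge\gamma$, so $q/(d^2\log d)\to\infty$.

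\paragraph{The upper bound.}
Take $t=(q/d^2)^{1/4}$ and $R=\sqrt{q+d}+t$. Then $t\to\infty$ and $\omega_R/\omega_{\sqrt q}\to1$. Suppose that $v\succeq I$ and $\|s\|^2_{v^{-1}}=q$. The norm inside the probability in \eqref{eq:mix} is then a $1$-Lipschitz function of $\mathsf g$ with second moment at most $q+d$. By Gaussian concentration, that probability is at least $1-e^{-t^2/2}$.

The map $c\mapsto M_R(cs,v)$ is even and convex, hence nondecreasing for $c\ge0$. On the event in \eqref{eq:p} we therefore have $M_R(S_\tau,V_\tau)\ge(1-o(1))/G$. Lemma~\ref{lem:ville} and the hypothesis on $b$ give $p_b\le(1+o(1))G$.

\paragraph{The design for the lower bound.}
Fix $\zeta\in(0,1/2)$ and set
\[
\eta\triangleq\frac\zeta{10d},\qquad R^2\triangleq(1-10\eta)q,\qquad z\triangleq\frac dq,\qquad 2u\triangleq q-\gamma-2\log\omega_R+2\zeta .
\]
Then $e^{-u}=e^{-\zeta}(1-\zeta/d)^{d/2}G$, so $(1-2\zeta)G\le e^{-u}<G$. We work far enough along the sequence, depending on $\zeta$. In particular $0<u\le q/2$. Write $M=M_R$, $M'=M_{(1+\eta)R}$ and $P=v+zI$. From here on, $m$ denotes the mean of the posterior $\rho$ for $\pi_R$.

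Let $\kappa>0$ be a step size. Play $\kappa P$ until the first state with $M>e^u$, which we call the \emph{switch}. From then on, play
\begin{equation}\label{eq:control}
A=\kappa\Big(P-\frac{Pmm^\T P}{\|m\|_P^2}\Big)\succeq0,
\end{equation}
using any nonzero vector in place of $m$ if $m=0$. In either phase, stop as soon as $\log\det P>\gamma-d\log(1+\kappa)$.

A round multiplies $\det P$ by $(1+\kappa)^d$ before the switch and by $(1+\kappa)^{d-1}$ after it. Since $d\ge2$, the design terminates, and $\det P\le e^\gamma$ throughout. Together with $P\succeq zI$, this bounds $P$ uniformly in $\kappa$. So all rounds are $h$-rounds, with $h\to0$ as $\kappa\to0$. We always let $\kappa\to0$ first, with the other parameters fixed.

Let $\mathcal G$ be the event that
\begin{enumerate}[label=(\alph*),nosep]
\item the switch occurs;
\item $M\ge e^{u-\zeta/2}$ at every state from the switch on;
\item $M'\le e^u/\zeta$ at every state.
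\end{enumerate}

\paragraph{The probability of $\mathcal G$.}
We have $\nabla_sM=Mm$, and $\mathcal L_AM=0$ for every $A$. The matrix \eqref{eq:control} satisfies $Am=0$. By Lemma~\ref{lem:cons}, the probability that (a) holds and (b) fails tends to zero with $\kappa$. By Lemma~\ref{lem:ville}, the limiting probability that (c) fails is at most $\zeta e^{-u}$.

In the first phase $v=tI$, and the budget is not exhausted before $t=T\triangleq e^{\gamma/d}/2$. If this phase is continued up to $T$, the invariance principle shows that $s$, as a function of $t$, converges in law to a standard Brownian motion $Z$. Let $\Lambda_t=M(Z_t,tI)$, a continuous martingale with $\Lambda_0=1$. The lower limit of the probability of (a) is at least $p\triangleq\PP(\max_{t\le T}\Lambda_t>e^u)$. Optional stopping gives
\begin{equation}\label{eq:stop}
1\le e^up+\E[\Lambda_T;\,\Lambda_T\le e^u].
\end{equation}
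Split the last expectation according to whether $\|Z_T\|>3\sqrt{qT}$. Use Gaussian concentration on the first part. On the second, integrate the bound $\Lambda_T\le e^{\|Z_T\|^2/(2T)}/(\omega_RT^{d/2})$ from \eqref{eq:mix} against the density of $Z_T$. This yields
\[
\E[\Lambda_T;\,\Lambda_T\le e^u]\le e^{u-2q}+\frac{\omega_{3\sqrt q}}{\omega_RT^{d/2}}\le e^{-q}+(18/T)^{d/2}\le\zeta .
\]
Therefore
\begin{equation}\label{eq:probG}
\liminf_{\kappa\to0}\PP(\mathcal G)\ge(1-2\zeta)e^{-u}\ge(1-2\zeta)^2G .
\end{equation}
The rest of the argument is deterministic. We show that, for small $\kappa$, $\mathcal G$ implies the event in \eqref{eq:p}.

\paragraph{The posterior mean is long.}
Consider a state at or after the switch, and let $J\triangleq\int\|\theta\|_v^2\,\mathrm d\rho$. Then $\KL(\rho,\pi_R)=\langle m,s\rangle-J/2-\log M$. Dilating the ball and applying Jensen's inequality, we find
\begin{equation}\label{eq:jensen}
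\log\frac{M'}M=\log\int e^{\eta\langle\theta,s\rangle-(\eta+\eta^2/2)\|\theta\|_v^2}\,\mathrm d\rho\ \ge\ \eta\Big(\KL(\rho,\pi_R)+\log M-\frac{1+\eta}2J\Big).
\end{equation}
By \eqref{eq:bl}, $J\le\|m\|_P^2+d$ and $\tr(P\Cov(\rho))\le2d$. The latter gives $\det\Cov(\rho)\le2^d/\det P$. Since Gaussians maximize entropy for a given covariance,
\[
2\KL(\rho,\pi_R)\ge2\log\omega_R-d-\log\det\Cov(\rho)\ge2\log\omega_R+\log\det P-2d .
\]
Substituting these bounds, (b) and (c) into \eqref{eq:jensen} gives
\[
(1+\eta)\big(\|m\|_P^2+d\big)\ge q-(\gamma-\log\det P)-2d-\frac2\eta\log\frac e\zeta .
\]
Call a state \emph{late} if it is at or after the switch and $\log\det P\ge\gamma-\eta q$. The last two terms above are $O_\zeta(d)$, while $\eta q/d\to\infty$. Hence $\|m\|_P^2\ge(1-3\eta)q$ at every late state. As $\|m\|\le R$, late states satisfy
\begin{equation}\label{eq:late}
\frac{\|m\|^2}{\|m\|_P^2}\le\frac{1-10\eta}{1-3\eta}\le1-7\eta .
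\end{equation}

\paragraph{The burn-in is reached.}
The control \eqref{eq:control} updates the inverse by a convex combination:
\begin{equation}\label{eq:inverse}
(P+A)^{-1}=\frac1{1+\kappa}\,P^{-1}+\frac\kappa{1+\kappa}\,\frac{mm^\T}{\|m\|_P^2}.
\end{equation}
The final state is late when $\kappa$ is small. Let $P_0$ and $P_1$ be the values of $P$ at the first late state and at the final state, and suppose these are $n$ rounds apart. By \eqref{eq:late} and \eqref{eq:inverse},
\[
\|P_1^{-1}\|\le1-7\eta+(1+\kappa)^{-n}\|P_0^{-1}\|,
\qquad
(1+\kappa)^{-n}\le\Big(\frac{\det P_0}{\det P_1}\Big)^{1/d}\le(1+\kappa)e^{-\gamma/d}(\det P_0)^{1/d}.
\]
There are two cases for the remainder $(1+\kappa)^{-n}\|P_0^{-1}\|$.
\begin{itemize}[nosep]
\item If the first late state is the switch, then $P_0$ is a multiple of $I$. The remainder is at most $(1+\kappa)e^{-\gamma/d}$.
\item Otherwise $\det P_0\le(1+\kappa)^de^{\gamma-\eta q}$ and $\|P_0^{-1}\|\le q/d$. The remainder is at most $(1+\kappa)^2(q/d)e^{-\zeta q/(10d^2)}$.
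\end{itemize}
Both bounds are $o(1/d)$, because $q\ge\gamma$ and $\gamma/(d^2\log d)\to\infty$. The same is true of $z$. Hence $\|P_1^{-1}\|\le1-6\eta$, and $V_\tau=P_1-zI\succeq I$.

It follows that $\gamma\ge\log\det V_\tau\ge\gamma-d\kappa-dz\ge\gamma-\zeta$. Now \eqref{eq:mix} and (b) give
\[
\|S_\tau\|^2_{V_\tau^{-1}}\ge2\log M+\log\det V_\tau+2\log\omega_R\ge(2u-\zeta)+(\gamma-\zeta)+2\log\omega_R=q .
\]
By \eqref{eq:probG}, $p_b\ge p_0\ge(1-2\zeta)^2G$ eventually. Since $\zeta$ was arbitrary, the theorem follows. \hfill$\blacksquare$

\subsection{The Length of the Burn-in: Proofs of Theorem~\ref{thm:radius} and Corollary~\ref{cor:alpha}}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $\bar q$ be the right side of \eqref{eq:radius} without the error term. For fixed $x$ we have $G(\bar q+x,\gamma)\to\delta e^{-x/2}$. Sufficiency is therefore immediate from Theorem~\ref{thm:exact}.

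For necessity, suppose that $B^2>3$ and that $b^2\gamma\ge c>0$ along a subsequence. Let $W$ equal $\pm B$ with probability $1/(2B^2)$ each, and $0$ otherwise. Then
\[
\varphi(t)\triangleq\E e^{tW-t^2/2}=1+(B^2-3)t^4/24+O(t^6).
\]
Let $U$ be uniform on the unit ball. Fix $\lambda>0$ so small that
\[
2B^2\lambda^2\le c,\qquad e^{\lambda B\sqrt d}<1/\delta,\qquad c'\triangleq\E\prod_{i=1}^d\varphi(\lambda U_i)-1>0 .
\]
Choose $x>0$ with $(1+c')e^{-x/2}>1$, and let $q=\bar q+x$. Precede the design of Section~\ref{sec:exact} by the single, undivided round $\lambda^2R^{-2}I$. This round satisfies \eqref{eq:class} because $R^2\ge\gamma/2$. After it, $v$ is still a multiple of $I$, and for large $\gamma$
\[
\E M=1+c',\qquad M<1/\delta<e^u,\qquad M'\le\delta^{-2}.
\]

Start the Brownian motion $Z$ from this random state at time $\lambda^2R^{-2}$. The left side of \eqref{eq:stop} becomes $1+c'$. As $\gamma\to\infty$, $u$ stays bounded and $Z_T/\sqrt T$ is tight. So $\Lambda_T\to0$ in probability by \eqref{eq:mix}, and the last term of \eqref{eq:stop} vanishes. Lemma~\ref{lem:ville}, applied after the first round, bounds the limiting probability that (c) fails by $\zeta\delta^{-2}e^{-u}$. The treatment of (b) and the deterministic argument are unchanged. Hence, along the subsequence,
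\[
\liminf p_b(\bar q+x,\gamma)\ge(1+c'-\zeta\delta^{-2})(1-2\zeta)\,\delta e^{-x/2}.
\]
The right side exceeds $\delta$ for small $\zeta$. Thus $q_b^\star\ge\bar q+x$ infinitely often, and \eqref{eq:radius} fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
(i) Random signs are $1$-sub-Gaussian. By \citet{abbasi}, with probability at least $1-\delta$ we have $\|S_\tau\|^2_{(V_\tau+zI)^{-1}}\le\log\det(I+V_\tau/z)+2\log(1/\delta)$. Apply \eqref{eq:ridge} with $z=\e/(1-\e)$.

For (ii) and (iii), take $q=d/\e$ and $\gamma=(1-\e)q-d\log K-2\log(1/\delta)-1$. The event in \eqref{eq:p} is then contained in $\mathcal B$, and
\[
F(q,\gamma)=e^{-1/2}\,\delta\,(K\e)^{-d/2}.
\]
In (ii), this exceeds $e^9q^4$ for large $d$. In particular $\gamma>0$, and Theorem~\ref{thm:all} applies. In (iii), both $\gamma$ and $G=c_dF$ tend to infinity, and the lower bound of Theorem~\ref{thm:exact} applies.
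\end{proof}

\section{Auxiliary Results}\label{sec:aux}

The next lemma is Ville's inequality for the ellipsoidal mixture under \eqref{eq:class}. Its Bernstein correction does not involve the log-determinant.

\begin{lemma}\label{lem:ville}
There is a universal constant $C$ with the following property. If \eqref{eq:class} holds for all $k>k_0$ and $bR\le1/C$, then for every $u\in\R$,
\[
\PP\Big(\sup_{t\ge k_0}M_R(S_t,V_t)\ge e^uM_R(S_{k_0},V_{k_0})\,\Big|\,\mathcal F_{k_0}\Big)\le\exp\big(-u+CbR\,(d+|u|)\big).
\]
\end{lemma}

\begin{proof}
Write $M_k=M_R(S_k,V_k)$ and $\beta=bR$. Condition on $\mathcal F_{k-1}$, let $\rho$ be the posterior at time $k-1$, and abbreviate $X=X_k$ and $W=W_k$. Put
\[
Y=\langle\theta,X\rangle,\qquad\mu=\int Y\,\mathrm d\rho,\qquad y_j=\int|Y|^j\,\mathrm d\rho,\qquad w=1+|W| .
\]
Then $B|Y|\le\beta$, $w|Y|\le2\beta$ and $\E w^3\le8B$. Let $1+D=M_k/M_{k-1}=\int e^{YW-Y^2/2}\,\mathrm d\rho$. Taylor expansion and H\"older's inequality give, with universal constants,
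\[
D=\mu W+\tfrac12y_2(W^2-1)+O(w^3y_3),\qquad D^2=\mu^2W^2+O(w^3y_3),\qquad|D|^3=O(w^3y_3).
\]
Also $|D|\le1/2$ when $\beta$ is small. For $a\in[0,1/2]$ we have
\[
(1+D)^{1-a}=1+(1-a)(D-aD^2/2)+O(|D|^3).
\]
With $\varsigma=\E W^2\le1$ and $y_2\ge\mu^2$, it follows that
\[
\E(1+D)^{1-a}\le1-\frac{1-a}2\big[(1-\varsigma)y_2+a\varsigma\mu^2\big]+C_1By_3\le1-\frac a4\mu^2+C_1By_3 .
\]
Use $y_3\le4|\mu|^3+4\int|Y-\mu|^3\mathrm d\rho$ and $B|\mu|\le\beta$, and take $a=16C_1\beta$. The terms in $\mu^2$ cancel, leaving
\begin{equation}\label{eq:onestep}
\E(1+D)^{1-a}\le1+4C_1B\int|Y-\mu|^3\,\mathrm d\rho .
\end{equation}

The law of $Y$ under $\rho$ is log-concave. Its third absolute central moment is therefore at most a universal constant times the $3/2$ power of its variance \citep{borell}. Let $\Sigma_k=(V_k+R^{-2}I)^{-1}$. By \eqref{eq:bl}, $\Cov(\rho)\preceq2\Sigma_{k-1}$. By Jensen's inequality,
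\[
(X^\T\Sigma_{k-1}X)^{3/2}\le\|X\|\,X^\T\Sigma_{k-1}^{3/2}X .
\]
The Sherman--Morrison formula and the concavity of $\Sigma\mapsto\tr\Sigma^{1/2}$ give
\[
\Delta_k\triangleq\tr\Sigma_{k-1}^{1/2}-\tr\Sigma_k^{1/2}\ge\frac{X^\T\Sigma_{k-1}^{3/2}X}{2(1+X^\T\Sigma_{k-1}X)}\ge\frac14X^\T\Sigma_{k-1}^{3/2}X,
\]
where we used $X^\T\Sigma_{k-1}X\le\beta^2\le1$. So the right side of \eqref{eq:onestep} is at most $\exp(C_2b\Delta_k)$. Since $\Sigma_k$ is predictable, $M_k^{1-a}\exp(C_2b\tr\Sigma_k^{1/2})$ is a nonnegative supermartingale for $k\ge k_0$. Apply Ville's inequality and use $0\le\tr\Sigma_k^{1/2}\le dR$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $d\ge2$, and let $v\succeq0$ have eigenvalues $\lambda_1,\dots,\lambda_d$ and satisfy $\rank(v-I)\le4$. Let $x\ne0$ satisfy $a\triangleq\|x\|_v^2/\|x\|^2\ge d/(d-1)$. Then there is $A\succeq0$ such that
\[
Ax=0,\qquad v+A\succeq I,\qquad\det(v+A)\le16a(d+1)^4\prod_{i=1}^d(1\vee\lambda_i).
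\]
\end{lemma}

\begin{proof}
Let $H$ be the span of $x$ and the range of $v-I$. Let $\Pi$ be the orthogonal projection onto $H\cap x^\perp$, a space of dimension at most four. Take $A=d\,\Pi(v+I)\Pi$. Then $Ax=0$, and $v+A$ preserves $H$ and is the identity on $H^\perp$. For $t\in\R$ and $y\in H\cap x^\perp$, Young's inequality gives
\[
\|tx+y\|^2_{v+A}\ge\Big(1-\frac1d\Big)t^2\|x\|_v^2-(d-1)\|y\|_v^2+d\|y\|_{v+I}^2\ge t^2\|x\|^2+\|y\|^2 .
\]
Hence $v+A\succeq I$. Let $v'$ be the compression of $v$ to $H\cap x^\perp$. By Fischer's inequality,
\[
\det(v+A)\le a\det\big(v'+d(v'+I)\big)\le a(d+1)^4\det(v'+I).
\]
Cauchy interlacing and $1+\lambda\le2(1\vee\lambda)$ bound the last determinant by $16\prod_i(1\vee\lambda_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Let $L=\max_{v\in\mathcal K}\tr v$. The traces of the matrices played sum to at most $L$. Apply Doob's inequality to $S$, stopped just before $\tr V_t$ exceeds $L$. It shows that $\|s\|$ exceeds $r$ during the sequence with probability at most $L/r^2$. So it suffices to treat the sequence stopped when $\|s\|$ first exceeds a fixed $r$.

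Up to that time, for $h\le1$, the derivatives of $f$ that appear below are bounded. Moreover $\|A^{1/2}\xi\|^2\le dB^2\tr A$. By Taylor's formula and the two hypotheses, a round changes $f$ by
\[
\tfrac12\Big(\xi^\T A^{1/2}(\nabla_s^2f)A^{1/2}\xi-\tr(A\nabla_s^2f)\Big)+O\big((\tr A)^{3/2}\big),
\]
with a constant independent of $h$. The remainders sum to $O(hL)$. The leading terms are martingale differences of size $O(\tr A)$. By Doob's inequality, their largest partial sum has second moment $O(h^2L)$. Both bounds vanish as $h\to0$.
\end{proof}

\end{document}
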